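\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Quadratic forms in noncommutative probability spaces]{Hanson--Wright and Grothendieck inequalities for quadratic forms in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Hanson--Wright inequality for quadratic forms with scalar coefficients in conditionally subgaussian martingale differences of a tracial noncommutative probability space. From it we derive the following distributional form of Grothendieck's inequality. Let the subalgebras $\mathfrak{A}_1,\ldots,\mathfrak{A}_n$ be successively independent over $\N$, let $x_j\in\mathfrak{A}_j$ satisfy $\E_{\N}(x_j)=0$ and $\|x_j\|\leq1$, and let $Q=\sum_{i,j}a_{ij}x_i^*x_j$ with $a_{ij}\in\mathbb{C}$. Then for every $t>0$,
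\[
\Prob\big(|Q-\E_{\N}(Q)|>Ct\big)\leq 144\,\mathbb{P}\Big(\Big|\sum_{i,j}a_{ij}\ep_i\ep_j'\Big|>t\Big),
\]
where $\ep_i,\ep_j'$ are independent random signs and $C$ is a universal constant. Both inequalities yield bounds for the norm of a quadratic form in $d\times d$ random matrices, with an extra factor $d$ in the probability. Their analogues for cubic forms are false.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(\M,\tau)$ is a noncommutative probability space, that is, a von Neumann algebra with a faithful normal tracial state. For $x\in\M$ we write $|x|=(x^*x)^{1/2}$, $\|x\|_p=\tau(|x|^p)^{1/p}$ and $\|x\|_\infty=\|x\|$. If $x$ is self-adjoint, then $\Prob(x\geq t)$ stands for $\tau(\chi_{[t,\infty)}(x))$, and similarly for other events. This defines a probability measure on $\mathbb{R}$, so the Markov and Chebyshev inequalities apply. For self-adjoint $h,k\in\M$ we have the Golden--Thompson inequality \cite{RUS}
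\begin{equation}\label{GT}
\tau(e^{h+k})\leq\tau(e^he^k).
\end{equation}
Applied to $k$ and $h-k$, it shows that
\begin{equation}\label{MON}
h\leq k\quad\Longrightarrow\quad\tau(e^h)\leq\tau(e^k).
\end{equation}

Each von Neumann subalgebra $\N\subseteq\M$ is the range of a trace preserving conditional expectation $\E_{\N}$, which is a positive unital $\N$-bimodule map. Given subalgebras $\M_0\subseteq\cdots\subseteq\M_n$, put $\E_j=\E_{\M_j}$. Elements $x_j\in\M_j$ $(1\leq j\leq n)$ with $\E_{j-1}(x_j)=0$ are called \emph{martingale differences}. They need not be self-adjoint. We call them \emph{$K$-subgaussian} if
\begin{equation}\label{SG}
\E_{j-1}\big(e^{|x_j|^2/K^2}\big)\leq e\qquad(1\leq j\leq n).
\end{equation}
This holds in particular when $\|x_j\|\leq K$ for all $j$.

Let $\N\subseteq\mathfrak{A}_j\subseteq\M$ be subalgebras, let $\M_0=\N$, and let $\M_j$ be generated by $\mathfrak{A}_1,\ldots,\mathfrak{A}_j$. The $\mathfrak{A}_j$ are \emph{successively independent over $\N$} if $\E_{\N}(xy)=\E_{\N}(x)\E_{\N}(y)$ whenever $x\in\mathfrak{A}_j$ and $y\in\M_{j-1}$. Taking traces, we see that $\E_{j-1}=\E_{\N}$ on $\mathfrak{A}_j$. Hence elements $x_j\in\mathfrak{A}_j$ with $\E_{\N}(x_j)=0$ are martingale differences. This notion covers tensor independence, free independence, anticommuting generators and independent random matrices; see \cite{JX}.

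For a complex $n\times n$ matrix $A=(a_{ij})$, with operator norm $\|A\|$ and Hilbert--Schmidt norm $\|A\|_{\HS}$, we set
\[
Q_A=\sum_{i,j=1}^na_{ij}x_i^*x_j,\qquad Q_A^\circ=Q_A-\sum_{j=1}^na_{jj}\E_{j-1}(|x_j|^2).
\]
In the successively independent case, $Q_A^\circ=Q_A-\E_{\N}(Q_A)$. The symbols $\ep_i,\ep_i',\ep_i''$ denote independent uniform signs, and $C$ denotes a universal constant that may change from line to line.

Linear forms in such variables are well understood. Junge and Zeng \cite{JZ} proved Bennett and Rosenthal inequalities for them. Sadeghi and Moslehian \cite{SM}, whose paper is our starting point, showed that Hoeffding's inequality holds under successive independence with its classical constants. The corresponding theory for random matrices can be found in \cite{TRO}. More recently, Jiao, Os\k{e}kowski, Wu and Zuo \cite{JOWZ} obtained the classical order $p/\log p$ in the Burkholder inequality. Kumar and Meka \cite{KM} proved a trace inequality for matrices which bounds the even moments of a sum of two independent variables by those of the classical convolution. All of these results say that a noncommutative sum is no larger than a commutative one. We ask how far this principle extends to polynomials.

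For quadratic forms in classical independent subgaussian variables, the basic estimate is the Hanson--Wright inequality \cite{HW, RV}. It bounds the centered $L^p$-norm by a multiple of $\sqrt p\,\|A\|_{\HS}+p\|A\|$. Lata\l a \cite{LAT1} found the exact order of the moments for random signs. The usual proofs of the Hanson--Wright inequality linearize a sum of squares by means of a Gaussian integral, and this step is not available when the squares do not commute. For free variables there are the inequalities of Junge, Parcet and Xu \cite{JPX}. For random matrices one iterates the noncommutative Khintchine or Rosenthal inequality \cite{HP, MW, BLNV}. Already for $x_j=\ep_jU_j$ with fixed unitaries $U_j$, the iteration gives only $Cp\|A\|_{\HS}$, so it misses the Gaussian part of the tail. The stronger inequalities of \cite{BLNV} require an additional parameter to be small, which it need not be here.

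We show that the principle extends to degree two and no further. Section 2 bounds the Laplace transform of $Q_A$ by a Gaussian determinant, for subgaussian martingale differences and Hermitian $A$ with nonnegative diagonal. Section 3 deduces the Hanson--Wright inequality for all subgaussian martingale differences. In Section 4 we prove that for martingale differences with $\|x_j\|\leq1$ and every $A$,
\begin{equation}\label{MAIN}
\|Q_A^\circ\|_p\leq C\Big\|\sum_{i,j}a_{ij}\ep_i\ep_j'\Big\|_p\qquad(1\leq p\leq\infty),
\end{equation}
together with the corresponding comparison of tails. The case $p=\infty$ amounts to Grothendieck's inequality, which we use in the proof. The new assertion is that one constant serves for all $p$, and hence for the whole distribution. Finally, we show that for cubic forms any such constant grows at least like $\sqrt p$. The coefficients are always scalars, and we have not tried to optimize the constants.

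\section{Gaussian comparison inequality}

If $g$ is a standard complex Gaussian vector and $I-A$ is positive definite, then $\mathbb{E}e^{g^*Ag}=\det(I-A)^{-1}$. Classical subgaussian vectors satisfy a bound of this form when $A\geq0$; see \cite{HKZ}. We prove a noncommutative bound by removing one variable at a time. Two lemmas are needed.

\begin{lemma}\label{L1}
Let $h,z\in\M$ be self-adjoint with $\tau(e^hz)=0$, and let $r>1$. Then
\[
\tau(e^{h+z})\leq\tau(e^h)+\frac{1}{r(r-1)}\max_{-r\leq t\leq r}\tau(e^{h+tz}).
\]
\end{lemma}

\begin{proof}
The function $\varphi(\zeta)=\tau(e^{h+\zeta z})=\sum_kc_k\zeta^k$ is entire, and $c_1=\tau(e^hz)=0$. For real $t,u$, the Lie product formula and H\"older's inequality give the well-known estimate
\[
|\varphi(t+iu)|=\lim_{m\to\infty}\big|\tau\big((e^{(h+tz)/m}e^{iuz/m})^m\big)\big|
\leq\sup_m\|e^{(h+tz)/m}\|_m^m=\varphi(t).
\]
By Cauchy's estimates, $|c_k|\leq r^{-k}\max_{[-r,r]}\varphi$. It remains to sum over $k\geq2$.
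\end{proof}

\begin{lemma}\label{L2}
Suppose that \eqref{SG} holds with $K=1$. Then $0\leq\E_{j-1}(|x_j|^2)\leq1$, and
\[
\tau\big(e^{h+\theta|x_j|^2}\big)\leq e^\theta\,\tau(e^h)
\]
for all self-adjoint $h\in\M_{j-1}$ and all $0\leq\theta\leq1$.
\end{lemma}

\begin{proof}
For real $u$ we have $u\leq e^{u-1}$ and $e^{\theta u}\leq e^\theta(1-\theta+\theta e^{u-1})$. Substituting $|x_j|^2$ for $u$ and applying $\E_{j-1}$, we get $\E_{j-1}(|x_j|^2)\leq1$ and $\E_{j-1}(e^{\theta|x_j|^2})\leq e^\theta$. By \eqref{GT},
\[
\tau\big(e^{h+\theta|x_j|^2}\big)\leq\tau\big(e^h\E_{j-1}(e^{\theta|x_j|^2})\big)\leq e^\theta\tau(e^h).\qedhere
\]
\end{proof}

\begin{theorem}[Noncommutative Gaussian comparison]\label{DET}
Let $x_1,\ldots,x_n$ be $K$-subgaussian martingale differences. Let $A$ be a Hermitian matrix with nonnegative diagonal entries such that $I-A$ is positive definite. Then
\begin{equation}\label{DETI}
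\tau\left(\exp\Big(\frac{1}{21K^2}\sum_{i,j=1}^na_{ij}x_i^*x_j\Big)\right)\leq\frac{1}{\det(I-A)}.
\end{equation}
\end{theorem}

\begin{proof}
We may take $K=1$. We use induction on $n$, for all admissible matrices simultaneously. For $n=0$ both sides equal $1$. For $n\geq1$ write
\[
A=\begin{pmatrix}A'&v\\ v^*&b\end{pmatrix},\qquad \beta=v^*(I-A')^{-1}v,\qquad\delta=b+\beta,\qquad D=\frac1{\det(I-A')}.
\]
Here $b,\beta\geq0$. By the Schur complement formula, $\delta<1$ and the right side of \eqref{DETI} equals $D/(1-\delta)$. If $\delta=0$, then $v=0$ and $b=0$, and the induction hypothesis finishes the proof. So let $\delta>0$.

The idea is to use the induction hypothesis twice: for $A'$ and for
\[
A''=A'+\frac{vv^*}{2\delta}.
\]
The diagonal of $A''$ is nonnegative. The vector $w=(I-A')^{-1/2}v$ satisfies $w^*w=\beta\leq\delta$, and
\[
I-A''=(I-A')^{1/2}\Big(I-\frac{ww^*}{2\delta}\Big)(I-A')^{1/2}.
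\]
Thus $I-A''$ is positive definite and $\det(I-A'')\geq1/(2D)$. Put
\[
h=\frac{Q_{A'}}{21},\qquad s=\sum_{j<n}a_{nj}x_j.
\]
Both belong to $\M_{n-1}$, and $Q_{vv^*}=|s|^2$. The induction hypothesis therefore gives
\begin{equation}\label{IH}
\tau(e^h)\leq D,\qquad\tau\big(e^{h+|s|^2/(42\delta)}\big)\leq2D.
\end{equation}

Now let $x=x_n$, $m=\E_{n-1}(|x|^2)$ and
\[
z=\frac{1}{21}\big(x^*s+s^*x+b(|x|^2-m)\big).
\]
Then $\E_{n-1}(z)=0$, so $\tau(e^hz)=0$. Since $0\leq m\leq1$, we also have
\begin{equation}\label{SPLIT}
\frac{Q_A}{21}=h+z+\frac{bm}{21}\leq h+z+\frac{\delta}{21}.
\end{equation}
Take $r=3/\sqrt\delta>3$ and let $|t|\leq r$. From $|s-2\delta tx|^2\geq0$ we get
\[
t(x^*s+s^*x)\leq\frac{|s|^2}{2\delta}+2\delta t^2|x|^2\leq\frac{|s|^2}{2\delta}+18|x|^2.
\]
Moreover $|t|b\leq3\sqrt\delta\leq3$. Hence $tb(|x|^2-m)$ is at most $3|x|^2$ if $t\geq0$, and at most $3$ if $t<0$. In both cases
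\[
tz\leq\frac{|s|^2}{42\delta}+\theta|x|^2+(1-\theta)\qquad\text{with }\theta=1\text{ or }\theta=\tfrac{18}{21}.
\]
By \eqref{MON}, Lemma \ref{L2} and \eqref{IH},
\[
\tau(e^{h+tz})\leq e\,\tau\big(e^{h+|s|^2/(42\delta)}\big)\leq2eD.
\]
Since $r(r-1)\geq\frac23r^2=6/\delta$, Lemma \ref{L1} yields $\tau(e^{h+z})\leq D(1+e\delta/3)$. Finally $\frac e3+\frac1{21}<1$, so \eqref{SPLIT} gives
\[
\tau\big(e^{Q_A/21}\big)\leq De^{\delta/21}\Big(1+\frac{e\delta}{3}\Big)\leq De^{\delta}\leq\frac{D}{1-\delta}.\qedhere
\]
\end{proof}

\section{Hanson--Wright inequality}

In this section we turn Theorem \ref{DET} into a tail estimate and record two consequences.

\begin{theorem}[Noncommutative Hanson--Wright inequality]\label{HW}
Let $x_1,\ldots,x_n$ be $K$-subgaussian martingale differences. If $A\neq0$ is Hermitian, then for each $t>0$,
\begin{equation}\label{HWT}
\Prob\big(|Q_A^\circ|\geq t\big)\leq2\exp\left(-\min\left\{\frac{t^2}{3528K^4\|A\|_{\HS}^2},\ \frac{t}{336K^2\|A\|}\right\}\right).
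\end{equation}
For every complex matrix $A$ and every $1\leq p<\infty$,
\begin{equation}\label{HWM}
\|Q_A^\circ\|_p\leq CK^2\big(\sqrt p\,\|A\|_{\HS}+p\|A\|\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $K=1$ and let $A\neq0$ be Hermitian. Denote by $A_0$ its off-diagonal part, so that $\|A_0\|\leq2\|A\|$. Then $Q_A^\circ=Q_{A_0}+\Delta$, where
\[
\Delta=\sum_ja_{jj}(|x_j|^2-m_j),\qquad m_j=\E_{j-1}(|x_j|^2).
\]
Let $\lambda$ be real with $|\lambda|\leq1/(84\|A\|)$. The matrix $21\lambda A_0$ has zero diagonal and norm at most $1/2$. Since $-\log(1-u)\leq u+u^2$ for $|u|\leq1/2$, Theorem \ref{DET} gives
\[
\tau\big(e^{\lambda Q_{A_0}}\big)\leq\exp\big(441\lambda^2\|A_0\|_{\HS}^2\big).
\]

To treat $\Delta$, suppose that $b=\lambda a_{jj}\neq0$, and put $z=b(|x_j|^2-m_j)$ and $r=1/|b|\geq2$. For $|u|\leq r$ we have $uz\leq|x_j|^2$ or $uz\leq1$, according to the sign of $ub$. Lemmas \ref{L1} and \ref{L2} show that
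\[
\tau(e^{h+z})\leq(1+2eb^2)\,\tau(e^h)
\]
for every self-adjoint $h\in\M_{j-1}$. Iterating, we find that $\tau(e^{\lambda\Delta})\leq\exp(2e\lambda^2\sum_ja_{jj}^2)$.

Now let $|\lambda|\leq1/(168\|A\|)$. By \eqref{GT} and the Cauchy--Schwarz inequality,
\[
\tau\big(e^{\lambda Q_A^\circ}\big)\leq\tau\big(e^{2\lambda Q_{A_0}}\big)^{1/2}\tau\big(e^{2\lambda\Delta}\big)^{1/2}\leq\exp\big(882\lambda^2\|A\|_{\HS}^2\big).
\]
For $\lambda=\min\{t/(1764\|A\|_{\HS}^2),\,1/(168\|A\|)\}$, Chebyshev's inequality gives $\Prob(\pm Q_A^\circ\geq t)\leq e^{-\lambda t/2}$. This is \eqref{HWT}.

Integrating \eqref{HWT} against $pt^{p-1}dt$ gives \eqref{HWM} for Hermitian $A$. A general matrix is $A_1+iA_2$, where $A_1,A_2$ are Hermitian and are no larger than $A$ in either norm.
\end{proof}

The first consequence is concentration of the Euclidean length of a vector whose coordinates need not commute.

\begin{corollary}\label{EUC}
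Let $x_1,\ldots,x_n$ be $K$-subgaussian martingale differences, let $B\neq0$ be a complex matrix with $n$ columns, and let $R=\big(\sum_k|\sum_jb_{kj}x_j|^2\big)^{1/2}$. Then
\begin{equation}\label{COL}
\|R^2\|_p\leq CK^2\big(\|B\|_{\HS}^2+p\|B\|^2\big)\qquad(1\leq p<\infty).
\end{equation}
If moreover $\E_{j-1}(|x_j|^2)=1$ for all $j$, then for each $t>0$,
\[
\Prob\big(\big|R-\|B\|_{\HS}\big|\geq t\big)\leq2\exp\left(-\frac{t^2}{3528K^4\|B\|^2}\right).
\]
\end{corollary}

\begin{proof}
Put $F=\|B\|_{\HS}$ and $A=B^*B$. Then $R^2=Q_A$, $\|A\|=\|B\|^2$ and $\|A\|_{\HS}\leq\|B\|F$. By Lemma \ref{L2}, $\|Q_A-Q_A^\circ\|\leq K^2F^2$. Thus \eqref{COL} follows from \eqref{HWM}.

Under the additional hypothesis, $K\geq1$ and $Q_A^\circ=R^2-F^2$. If $u\geq0$ and $|u-F|\geq t$, then $|u^2-F^2|\geq\max\{tF,t^2\}$. Now apply \eqref{HWT}.
\end{proof}

Next take $\M=L^\infty(\Omega)\otimes M_d$ and $\tau=\mathbb{E}\otimes d^{-1}\mathrm{Tr}$. For $Y\in\M$ we have
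\begin{equation}\label{DIM}
\mathbb{P}(\|Y\|_{M_d}>t)\leq d\,\Prob(|Y|>t),\qquad\mathbb{E}\|Y\|_{M_d}\leq d^{1/p}\|Y\|_p.
\end{equation}
So Theorem \ref{HW}, with $p=\log(ed)$, has the following form for random matrices.

\begin{corollary}
Let $X_1,\ldots,X_n$ be $d\times d$ random matrices with $\|X_j\|\leq1$ which are independent and centered or, more generally, are martingale differences. If $A$ has zero diagonal, then
\[
\mathbb{E}\Big\|\sum_{i\neq j}a_{ij}X_i^*X_j\Big\|\leq C\Big(\sqrt{\log(ed)}\,\|A\|_{\HS}+\log(ed)\,\|A\|\Big).
\]
If $A$ is also nonzero and Hermitian, the probability that this norm exceeds $t$ is at most $d$ times the right side of \eqref{HWT} with $K=1$.
\end{corollary}

\section{Grothendieck inequality}

For bounded variables the Hanson--Wright bound can be far from the truth, since it tends to infinity with $p$. We now compare $Q_A^\circ$ directly with the classical chaos
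\[
Z_A=\sum_{i,j=1}^na_{ij}\ep_i\ep_j'.
\]

\begin{theorem}[Grothendieck inequality in distribution]\label{GR}
There is a universal constant $C$ with the following property. If $x_1,\ldots,x_n$ are martingale differences with $\|x_j\|\leq1$ and $A$ is any complex matrix, then
\begin{equation}\label{GRT}
\Prob\big(|Q_A^\circ|>Ct\big)\leq144\,\mathbb{P}\big(|Z_A|>t\big)\qquad(t>0),
\end{equation}
and $\|Q_A^\circ\|_p\leq C\|Z_A\|_p$ for all $1\leq p\leq\infty$. If $a_{ij}=a_{ji}$ and $a_{jj}=0$ for all $i,j$, then $Z_A$ may be replaced by $\sum_{i,j}a_{ij}\ep_i\ep_j$ in both assertions.
\end{theorem}

We use two classical results. The first is Grothendieck's inequality (see \cite{PIS}). It provides a universal constant $K_G\geq1$ such that, for every real matrix $(c_{ij})$ and all unit vectors $u_i,v_j$ of a real Hilbert space,
\[
\sum_{i,j}c_{ij}\langle u_i,v_j\rangle\leq K_G\max_{s_i,t_j=\pm1}\sum_{i,j}c_{ij}s_it_j.
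\]
The second is Bonami's inequality \cite{BON}. It says that a homogeneous multilinear polynomial $Z$ of degree two in independent signs satisfies $\|Z\|_q\leq\frac{q-1}{p-1}\|Z\|_p$ for $1<p\leq q<\infty$.

The next lemma concerns only the coefficients. Its first step gives lower bounds due to Lata\l a \cite{LAT1}, and its second is a case of Krivine's factorization theorem for lattices \cite{KRI}. We include both proofs.

\begin{lemma}\label{FAC}
Let $A\neq0$ be a real $n\times n$ matrix, let $k\geq2$ be an integer, and put $\gamma=e^2K_G\|Z_A\|_k$. There are numbers $\alpha_i\geq0$, a real matrix $B$ with $\|B\|\leq2$, and a set $S$ of at most $2k$ indices such that $a_{ij}=\sqrt{\alpha_i}\,b_{ij}\sqrt{\alpha_j}$ and
\[
\sum_{i\in S}\alpha_i\leq2\gamma,\qquad\alpha_i\leq\frac\gamma k\quad(i\notin S),\qquad\sum_{i\notin S}\sum_{j=1}^na_{ij}^2\leq\frac{\gamma^2}{k}.
\]
\end{lemma}

\begin{proof}
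First, let $T=\{s\in[-1,1]^n:\sum_is_i^2\leq k\}$. For $s\in T$ consider the Riesz product $f_s(\ep)=\prod_i(1+s_i\ep_i)$. It satisfies $\|f_s\|_1=1$ and $\|f_s\|_2^2\leq e^k$, so
\[
\|f_s\|_{k/(k-1)}\leq\|f_s\|_1^{1-2/k}\|f_s\|_2^{2/k}\leq e.
\]
By H\"older's inequality,
\begin{equation}\label{LOW1}
\sum_{i,j}a_{ij}s_it_j=\mathbb{E}\big(Z_Af_s(\ep)f_t(\ep')\big)\leq e^2\|Z_A\|_k\qquad(s,t\in T).
\end{equation}
Put $W_i=\sum_ja_{ij}\ep_j'$ and $\rho_i=(\sum_ja_{ij}^2)^{1/2}$. For $s\in T$, the random vector $\sigma=(s_i\,\mathrm{sgn}\,W_i)_i$ lies in $T$ and depends only on $\ep'$. Hence $\sum_is_i\mathbb{E}|W_i|=\mathbb{E}(Z_Af_\sigma(\ep))\leq e\|Z_A\|_k$. Khintchine's inequality gives $\rho_i\leq\sqrt3\,\mathbb{E}|W_i|$, and $T$ is invariant under sign changes. Therefore
\begin{equation}\label{LOW2}
\sum_is_i\rho_i\leq\gamma\qquad(s\in T).
\end{equation}

Second, for $w\in\mathbb{R}_+^n$ define
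\[
g(w)=\sup\Big\{\sum_{i,j}a_{ij}\langle u_i,v_j\rangle:\ \|u_i\|^2\leq w_i,\ \|v_i\|^2\leq w_i\ \text{ for all }i\Big\},
\]
where the vectors lie in a real Hilbert space. This function is nonnegative and positively homogeneous. Taking direct sums shows that it is superadditive. Consider the norm $\nu(w)=\max\{\|w\|_\infty,\|w\|_1/k\}$ on $\mathbb{R}^n$. If $\nu(w)\leq1$, then $(\pm\|u_i\|)_i$ and $(\pm\|v_j\|)_j$ belong to $T$. Grothendieck's inequality for the matrix $(a_{ij}\|u_i\|\|v_j\|)$, together with \eqref{LOW1}, then gives $g(w)\leq\gamma$. Thus $g\leq\gamma\nu$ on $\mathbb{R}_+^n$.

The function $y\mapsto\inf_{w\geq0}\{\gamma\nu(y+w)-g(w)\}$ is consequently finite and sublinear on $\mathbb{R}^n$. By the Hahn--Banach theorem it dominates a linear functional $y\mapsto\sum_i\alpha_iy_i$. Evaluating at $\pm w$, we obtain
\begin{equation}\label{SAND}
g(w)\leq\sum_i\alpha_iw_i\leq\gamma\nu(w)\qquad(w\in\mathbb{R}_+^n).
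\end{equation}
In particular $\alpha_i\geq0$, and $\sum a_{ij}s_it_j\leq\sum_i\alpha_i(s_i^2+t_i^2)$ for all $s,t\in\mathbb{R}^n$. Replacing $(s,t)$ by $(\lambda s,t/\lambda)$ and optimizing over $\lambda>0$, we get
\[
\sum_{i,j}a_{ij}s_it_j\leq2\Big(\sum_i\alpha_is_i^2\Big)^{1/2}\Big(\sum_j\alpha_jt_j^2\Big)^{1/2}.
\]
So $a_{ij}=0$ whenever $\alpha_i\alpha_j=0$. Put $b_{ij}=0$ in that case and $b_{ij}=a_{ij}/\sqrt{\alpha_i\alpha_j}$ otherwise. Then $\|B\|\leq2$.

Finally, by \eqref{SAND} and \eqref{LOW2}, a sum of at most $k$ of the $\alpha_i$, or of at most $k$ of the $\rho_i$, does not exceed $\gamma$. Hence each of the sets $\{i:\alpha_i>\gamma/k\}$ and $\{i:\rho_i>\gamma/k\}$ has fewer than $k$ elements. Let $S$ be their union. The first two inequalities of the lemma follow. For the third, let $F^2=\sum_{i\notin S}\rho_i^2$ and suppose that $F>\gamma/\sqrt k$. The vector with $s_i=\sqrt k\,\rho_i/F$ off $S$ and $s_i=0$ on $S$ then belongs to $T$. It satisfies $\sum_is_i\rho_i=\sqrt kF>\gamma$, contrary to \eqref{LOW2}.
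\end{proof}

\begin{proof}[Proof of Theorem \ref{GR}]
We first show that, for a universal constant $C_0$,
\begin{equation}\label{INT}
\|Q_A^\circ\|_k\leq C_0\|Z_A\|_k\qquad(k=2,3,\ldots).
\end{equation}
Separating the real and imaginary parts of the entries, we may assume that $A$ is real and nonzero. Take $\gamma,\alpha,B,S$ from Lemma \ref{FAC} and let $J$ be the complement of $S$. Split $A$ into the blocks $A_{JJ},A_{SS},A_{SJ},A_{JS}$, each extended by zeros.

The first block has $\|A_{JJ}\|\leq2\gamma/k$ and $\|A_{JJ}\|_{\HS}\leq\gamma/\sqrt k$. Hence \eqref{HWM} gives $\|Q_{A_{JJ}}^\circ\|_k\leq C\gamma$.

Let $\xi$ be the column with operator entries $\sqrt{\alpha_i}\,x_i$ $(i\in S)$, so that $\|\xi\|^2\leq2\gamma$. Since $Q_{A_{SS}}=\xi^*(B_{SS}\otimes1)\xi$ and $|a_{ii}|\leq2\alpha_i$, we have $\|Q_{A_{SS}}^\circ\|\leq4\gamma+4\gamma$.

Next, $Q_{A_{SJ}}^\circ=\xi^*\eta$, where $\eta$ is the column with entries
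\[
\eta_i=\sum_{j\in J}b_{ij}\sqrt{\alpha_j}\,x_j\qquad(i\in S).
\]
The matrix $G=(b_{ij}\sqrt{\alpha_j})_{i\in S,j\in J}$ satisfies $\|G\|^2\leq4\gamma/k$. It has at most $2k$ rows, so $\|G\|_{\HS}^2\leq8\gamma$. From $|\xi^*\eta|^2\leq2\gamma\,\eta^*\eta$ and \eqref{COL} we get
\[
\|Q_{A_{SJ}}^\circ\|_k^2\leq2\gamma\|\eta^*\eta\|_{k/2}\leq C\gamma^2.
\]
The adjoint of $Q_{A_{JS}}^\circ$ has the same form, with $B$ transposed. Adding the four estimates proves \eqref{INT}.

We pass from moments to tails by a standard argument; see \cite{DMS}. Let $A\neq0$, $Z=Z_A$ and $\mu_k=\|Z\|_k$. Bonami's inequality gives $\mu_{2k}\leq3\mu_k$ for $k\geq2$. By the Paley--Zygmund inequality for $|Z|^k$,
\[
\mathbb{P}(|Z|>\mu_k/2)\geq(1-2^{-k})^2\,9^{-k}\geq12^{-k}.
\]
We check \eqref{GRT} with $C=24C_0$. If $t<\mu_2/2$, its right side is at least $1$. If $t\geq\mu_\infty/2$, its left side vanishes, because letting $k\to\infty$ in \eqref{INT} gives $\|Q_A^\circ\|\leq C_0\mu_\infty$. Otherwise $\mu_k/2\leq t<\mu_{k+1}/2$ for some $k\geq2$, and
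\[
\Prob\big(|Q_A^\circ|>24C_0t\big)\leq\Big(\frac{\mu_k}{24t}\Big)^k\leq12^{-k}\leq12\,\mathbb{P}(|Z|>t).
\]
This proves \eqref{GRT}. Integrating it and enlarging $C$, we get the comparison of $L^p$-norms.

For the last assertion put $q(u)=\sum a_{ij}u_iu_j$. By symmetry of $A$,
\[
Z_A=q\Big(\frac{\ep+\ep'}2\Big)-q\Big(\frac{\ep-\ep'}2\Big).
\]
Each of the vectors $(\ep\pm\ep')/2$ is distributed as $\ep$ with the coordinates in an independent random set replaced by $0$. Since the diagonal of $A$ vanishes, this replacement acts on $q(\ep)$ as a conditional expectation. Thus $\|Z_A\|_k\leq2\|q(\ep)\|_k$, and the preceding paragraph applies to $Z=q(\ep)$ with $2C_0$ in place of $C_0$.
\end{proof}

\begin{remark}
The constant in \eqref{MAIN} is at least $K_G$, by Tsirelson's construction (see \cite{PIS}). Indeed, let $u\mapsto c(u)$ be a linear map from a Euclidean space to Hermitian matrices with $c(u)^2=\|u\|^2$. The normalized trace of $c(u)c(v)$ is then $\langle u,v\rangle$. For unit vectors $u_i,v_j$, the elements $\ep_ic(u_i)$ and $\ep_j'c(v_j)$ are martingale differences of norm one. The bilinear form $\sum a_{ij}\ep_i\ep_j'c(u_i)c(v_j)$ has norm at least $|\sum a_{ij}\langle u_i,v_j\rangle|$.
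\end{remark}

Theorem \ref{GR} also transfers tail bounds for scalar quadratic forms to random matrices, with no assumption on moments.

\begin{corollary}
Let $X_1,\ldots,X_n$ be independent $d\times d$ random matrices such that $X_j$ and $-X_j$ have the same law. Put $\xi_j=\ep_j\|X_j\|$, with the signs independent of the matrices. If $a_{ij}=a_{ji}$ for all $i\neq j$, then for each $t>0$,
\[
\mathbb{P}\Big(\Big\|\sum_{i\neq j}a_{ij}X_i^*X_j\Big\|>Ct\Big)\leq144\,d\;\mathbb{P}\Big(\Big|\sum_{i\neq j}a_{ij}\xi_i\xi_j\Big|>t\Big).
\]
\end{corollary}

\begin{proof}
Replace $X_j$ by $\ep_jX_j$ and condition on $X_1,\ldots,X_n$. Apply Theorem \ref{GR} to $x_j=\ep_jX_j/\|X_j\|$ (with $0/0=0$) and to the coefficients $a_{ij}\|X_i\|\|X_j\|$, $i\neq j$. Then use \eqref{DIM} and take expectations.
\end{proof}

Grothendieck's inequality is known to have no direct trilinear extension; see \cite{PIS}. We close with an example in which the comparison fails already at finite $p$, and even against a Gaussian chaos. In particular, Lata\l a's higher order version of the Hanson--Wright inequality \cite{LAT2} does not carry over to degree three.

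\begin{proposition}
For each $m=2^\ell$ there are signs $c_{ij}$ and self-adjoint unitaries $x_i,y_i,z_i$ $(1\leq i,j\leq m)$ of trace zero, successively independent over $\mathbb{C}$, with the following property. For every fixed $2\leq p<\infty$,
\[
\lim_{m\to\infty}\frac1m\Big\|\sum_{i,j=1}^mc_{ij}x_iy_jz_i\Big\|_p=\|g\|_p^2\asymp p,
\]
where $g$ is a standard real Gaussian variable. If the $3m$ unitaries are replaced by independent signs, or by independent standard Gaussian variables, then the upper limit of the same expression is at most $\sqrt p$.
\end{proposition}

\begin{proof}
Let $(c_{ij})$ be a Hadamard matrix. On $(\mathbb{C}^2)^{\otimes m}$, let $U_i$ be the Pauli matrix $\sigma_x$ acting on the $i$-th factor. Let $V_j$ act as $\sigma_z$ on each factor $i$ with $c_{ij}=-1$, and as the identity on the others. Then $U_iV_jU_i=c_{ij}V_j$. Put
\[
x_i=\ep_iU_i,\qquad y_j=\ep_j'V_j,\qquad z_i=\ep_i''U_i.
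\]
Each of these has square $1$ and carries a sign on which the others do not depend. So it has trace zero, and the algebra it generates is independent over $\mathbb{C}$ of the algebra generated by the rest. Furthermore,
\[
\sum_{i,j}c_{ij}x_iy_jz_i=\Big(\sum_i\ep_i\ep_i''\Big)\Big(\sum_j\ep_j'V_j\Big).
\]
The $V_j$ are diagonal matrices with entries $\pm1$. The $L^p$-norm of the product is therefore $\|\ep_1+\cdots+\ep_m\|_p^2$. The first assertion follows from the convergence of moments in the central limit theorem.

Now let $x_i,y_j,z_i$ be independent signs or independent standard Gaussian variables. Given $x$ and $z$, the form is linear in $y$. Since $(c_{ij})$ is a Hadamard matrix, the squares of its coefficients add up to $m\sum_ix_i^2z_i^2$. By Khintchine's inequality, its $L^p$-norm is at most
\[
\sqrt p\;m\,\Big\|\frac1m\sum_ix_i^2z_i^2\Big\|_{p/2}^{1/2}.
\]
The last factor tends to $1$ by the law of large numbers in $L^{p/2}$.
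\end{proof}

\end{document}
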